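\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\newtheorem*{thmLM}{Theorem LM}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Risk aversion and the number of equilibria]{Risk aversion and the number of equilibria:\\ a polynomial approach with many goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many regular interior equilibria an exchange economy can have when it has $\ell$ goods and $c$ types of consumers, with arbitrary endowments and utility weights and a common HARA Bernoulli utility with parameter $\gamma$. For every real $\gamma>1$ there are at most $K_\ell\,c^{\ell-1}$, where $K_\ell$ depends on $\ell$ only. For fixed $\ell$ and every $\gamma>2$ this order of growth is attained, even if consumers differ only in their endowments and in an exponential discount factor. For $\gamma=3$ the maximum over all weights and endowments is asymptotic to $(2c)^{\ell-1}/(\ell-1)!$ as $c\to\infty$ with $\ell$ fixed, and it equals $3^{c-1}$ when $\ell\geq c$. Finally, with two goods and type-specific parameters $\gamma_i$, all greater than $2$, the maximum is exactly $2c-1$.
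\end{abstract}

\maketitle

\section{Introduction and statements of the main results}

When an equilibrium model has several solutions, its predictive content depends on how many there are. Generically their number is finite \cite{de70}, but for unrestricted preferences it cannot be bounded in terms of the size of the economy \cite{de74}. For the utility functions used in applications one can hope for more. Loi and Matta \cite{lm} consider the HARA Bernoulli utility
\begin{equation}\label{uH}
u_H(x)=\frac{\gamma}{1-\gamma}\Big(b+\frac{a}{\gamma}x\Big)^{1-\gamma},\qquad a>0,\ b\geq 0,
\end{equation}
and relate $\gamma$ to the number of consumers as follows.

\begin{thmLM}
Suppose that there are two goods and $c$ types, with utilities $u_H(x)+\beta_iu_H(y)$ and arbitrary endowments. If $1<\gamma\leq c/(c-1)$, there is only one equilibrium.
\end{thmLM}

Their proof reduces market clearing to a polynomial with $2c$ terms and applies Descartes' rule of signs. The same polynomial shows that, whatever the value of $\gamma>1$, there are at most $2c-1$ regular equilibria. So with two goods the number of types controls the number of equilibria, however large risk aversion is. Our aim is to find the corresponding law for any number of goods, where Descartes' rule is no longer available.

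We consider $\ell\geq2$ goods, labelled $0,\dots,\ell-1$, and $c$ types. Type $i$ owns $e_{ij}>0$ units of good $j$ and has utility
\begin{equation}\label{util}
u_i(x)=\sum_{j=0}^{\ell-1}\beta_{ij}\,u_H(x_j),\qquad \beta_{ij}>0,
\end{equation}
where $\gamma>1$ is common to all types. For $b=0$ these are the CRRA preferences with relative risk aversion $\gamma$, that is, the CES preferences with elasticity of substitution $1/\gamma$. We speak of \emph{exponential discounting} if $\beta_{ij}=\beta_i^{\,j}$, so that goods are dates and types differ in patience. As in the demand formula of \cite{lm}, consumption ranges over the whole domain $x>-\gamma b/a$ of $u_H$. If consumption is required to be nonnegative, our results count the interior equilibria.

Let $N(c,\ell,\gamma)$ be the supremum, over all weights and endowments, of the number of regular normalized equilibrium prices. For almost all endowments every equilibrium is regular \cite{de70}. Our first result gives the order of growth of $N$ in the number of types.

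\begin{theorem}\label{main1}
For every real $\gamma>1$,
\begin{equation}\label{upper}
N(c,\ell,\gamma)\leq 2^{\ell(\ell-1)/2}\,\ell^{\ell}\,c^{\ell-1}.
\end{equation}
For every real $\gamma>2$ and all nonnegative integers $n_1,\dots,n_{\ell-1}$ with sum $c-1$, there is an economy with exponential discounting which has at least $\prod_j(2n_j+1)$ regular equilibria. In particular, if $\gamma>2$,
\begin{equation}\label{lower}
N(c,\ell,\gamma)\geq\Big(\frac{c}{\ell-1}\Big)^{\ell-1}.
\end{equation}
\end{theorem}

Neither bound depends on $\gamma$. Hence, for a given number of goods, raising risk aversion from just above $2$ to any level changes the largest number of equilibria by at most a bounded factor. Each additional good, on the other hand, raises the exponent of $c$ by one.

The second result identifies the leading constant for $\gamma=3$. This is the value for which \cite{lm} and \cite{tw17} analyze economies with two goods, two consumers and three equilibria.

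\begin{theorem}\label{main2}
If $\gamma\geq2$ is an integer, then
\begin{equation}\label{upperint}
N(c,\ell,\gamma)\leq\sum_{k=0}^{\ell-1}\binom{c-1}{k}(\gamma-1)^k .
\end{equation}
If $\gamma>2$ is real and $c\geq2\ell-2$, then
\begin{equation}\label{lowerbin}
N(c,\ell,\gamma)\geq 2^{\ell-1}\binom{c-\ell+1}{\ell-1}.
\end{equation}
For $\gamma=3$ the two bounds have the same leading term: for fixed $\ell$,
\begin{equation}\label{asymp}
N(c,\ell,3)=\frac{(2c)^{\ell-1}}{(\ell-1)!}+O(c^{\ell-2})\qquad\text{as }c\to\infty.
\end{equation}
Moreover, $N(c,\ell,3)=3^{c-1}$ whenever $\ell\geq c$.
\end{theorem}

For instance, with three goods, one hundred types and $\gamma=3$, the maximum lies between $19012$ and $19603$. Formula \eqref{asymp} also shows that the worst case is not a juxtaposition of two-good markets. Splitting the population among $\ell-1$ such markets gives about $(2c/(\ell-1))^{\ell-1}$ equilibria, which is smaller by a factor exponential in $\ell$.

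The idea behind the upper bounds is the following. Each price enters demand through two different powers, $t_j=p_j^{1-1/\gamma}$ and $q_j=p_j^{1/\gamma}$. If these are treated as independent variables, market clearing is linear in $q$. Its solution is a vector $Q(t)$ of polynomials of degree $c-1$, which take the place of the symmetric polynomials of \cite{lm}. It remains to impose that $Q(t)^{\gamma-1}$ be proportional to $t$. After taking logarithms and differentiating, $\gamma$ appears only as a coefficient, so it has no effect on the degrees. The lower bound \eqref{lowerbin} comes from adding poorer and more patient types one at a time, in such a way that \emph{every} set of $\ell-1$ of them accounts for $2^{\ell-1}$ equilibria.

In the last section we return to two goods and give each type its own parameter $\gamma_i$. Clearing denominators then produces exponentially many terms. Nevertheless, Theorem \ref{main3} shows that if all the $\gamma_i$ exceed $2$, the largest number of equilibria is exactly $2c-1$.

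Most recent work on these economies looks for sufficient conditions for uniqueness: see \cite{gw,won,lm24,lm26} for two goods, \cite{cw} for many goods, and the survey \cite{tw24}. Economies with several equilibria are constructed in \cite{tw17,gkq}. Closest to our question are Kubler and Schmedders \cite{ks}, who use algebraic geometry to bound and compute the equilibria of semi-algebraic economies. These include ours when $\gamma$ is rational. In that case B\'ezout's theorem gives a bound of order $c^{\ell-1}$, but its constant grows with the numerator of $\gamma$, so nothing follows for real $\gamma$ by approximation. A direct application of Khovanskii's theorem on exponential polynomials \cite{kh} is uniform in $\gamma$, but gives the order $c^{3(\ell-1)}$. We know of no earlier matching upper and lower bounds for more than two goods. A model for such a result is the count of regular totally mixed Nash equilibria by McKelvey and McLennan \cite{mm}.

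We borrow several tools. The linear step extends the familiar reduction of a Cobb--Douglas economy to a linear system \cite{ea}. Lemma \ref{rolle} is an instance of Khovanskii's method \cite{kh}, applied to logarithms of polynomials as in Bihan and Sottile \cite{bs}. The bound \eqref{upperint} uses standard facts on Chern classes \cite{eh}.

Two questions remain open here. For $\ell\geq3$ we do not determine the leading constant for values $\gamma>2$ other than $3$. Nor do we know whether \eqref{upperint} is attained when $\gamma=3$ and $3\leq\ell<c$.

Section \ref{hara} derives the polynomial form of the equilibrium conditions and proves Theorem \ref{main1}. Section \ref{three} proves Theorem \ref{main2}, and Section \ref{two} treats two goods with different risk aversions.

\section{HARA preferences with many goods}\label{hara}

Marginal utility is a positive multiple of $(x+\gamma b/a)^{-\gamma}$. Adding $\gamma b/a$ to every coordinate of consumption and endowments therefore gives a CRRA economy with the same excess demand. Conversely, multiplying all endowments of a CRRA economy by a large number does not change its equilibrium prices. It makes all endowments, and all consumptions at finitely many given equilibria, larger than $\gamma b/a$. So we may assume that $b=0$.

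Set
$$d:=\ell-1,\qquad \kappa:=\frac1{\gamma-1},\qquad \sigma_{ij}:=\beta_{ij}^{1/\gamma},\qquad t_j:=p_j^{1-1/\gamma},\qquad r_j:=\sum_{i=1}^ce_{ij}.$$
Then $p_j=t_j^{1+\kappa}$, and $\gamma>2$ means $0<\kappa<1$. By the first order conditions, type $i$ spends on good $j$ the share $\sigma_{ij}t_j/(\sigma_i\cdot t)$ of its wealth, where $\sigma_i\cdot t=\sum_k\sigma_{ik}t_k$. The value of the aggregate excess demand for good $j$ is thus
\begin{equation}\label{z}
z_j(t)=\sum_{i=1}^c\frac{\sigma_{ij}t_j}{\sigma_i\cdot t}\sum_{k=0}^de_{ik}t_k^{1+\kappa}-r_jt_j^{1+\kappa}.
\end{equation}

A solution of a square system of equations is \emph{nondegenerate} if the Jacobian matrix is invertible there. By Walras' law, the regular equilibria are the nondegenerate positive solutions of $z_1=\dots=z_d=0$. By homogeneity it does not matter whether we normalize by $t_0=1$ or by $\sum_jt_j=1$.

We shall often use the persistence of nondegenerate solutions: if a family of maps converges in $C^1$ on compact sets, then near each nondegenerate zero of the limit the maps eventually have a nondegenerate zero. In particular, when constructing examples we may let some weights and endowments vanish, provided that $\sigma_i\neq0$ for all $i$. Making them slightly positive preserves any finite set of regular equilibria.

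We also need a classical fact, which is part of the matrix-tree theorem.
\begin{itemize}
\item[(M)] If a real $n\times n$ matrix $B$ has zero column sums and negative off-diagonal entries, then its principal minors $m_1,\dots,m_n$ of order $n-1$ are positive, and the vector $m$ spans the kernel of $B$.
\end{itemize}
Here $m_i$ is obtained by deleting row and column $i$, and $m_1=1$ if $n=1$. To see (M), note that these submatrices have positive diagonal and are strictly diagonally dominant by columns. Hence $m_i>0$ and $B$ has rank $n-1$. Since $\operatorname{adj}(B)B=0$, row $i$ of $\operatorname{adj}(B)$ is $m_i(1,\dots,1)$. Then $B\operatorname{adj}(B)=0$ gives $Bm=0$.

For $\mu\in\R^c$ define linear forms $q_j(\mu)$ and a $c\times c$ matrix $B(t)$ by
\begin{equation}\label{B}
q_j(\mu):=\frac1{r_j}\sum_{i=1}^c\sigma_{ij}\mu_i,\qquad
\big(B(t)\mu\big)_i:=\sum_{j=0}^dt_j\big(\sigma_{ij}\mu_i-e_{ij}q_j(\mu)\big).
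\end{equation}
The entries of $B(t)$ are linear in $t$, and $B(t)$ satisfies the hypotheses of (M) when $t\gg0$. Let $m(t)$ be its vector of principal minors, and put
\begin{equation}\label{Q}
Q_j(t):=q_j\big(m(t)\big),\qquad j=0,\dots,d.
\end{equation}
These are homogeneous polynomials of degree $c-1$, positive for $t\gg0$.

\begin{proposition}\label{poly}
The equilibria are the positive solutions of
\begin{equation}\label{psi}
\psi_j(t):=\log\frac{Q_j(t)}{Q_0(t)}-\kappa\log\frac{t_j}{t_0}=0,\qquad j=1,\dots,d,
\end{equation}
and the regular equilibria are the nondegenerate ones.
\end{proposition}

\begin{proof}
Fix $t\gg0$. For $v\in\R^{\ell}$ put
$$\mu_i(v):=\frac{\sum_ke_{ik}t_kv_k}{\sigma_i\cdot t},\qquad
\big(A(t)v\big)_j:=t_j\Big(r_jv_j-\sum_{i=1}^c\sigma_{ij}\mu_i(v)\Big).$$
By \eqref{z}, $z(t)=-A(t)t^\kappa$, where $t^\kappa=(t_0^\kappa,\dots,t_d^\kappa)$. The off-diagonal entries of $A(t)$ are negative. Its columns sum to zero, because $\sum_i(\sigma_i\cdot t)\mu_i(v)=\sum_kr_kt_kv_k$. By (M), the matrix $A'(t)$ obtained by deleting row and column $0$ is invertible.

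The identity $B(t)m(t)=0$ says that $m_i(t)=\mu_i(Q(t))$ for every $i$. Together with \eqref{Q}, this gives $A(t)Q(t)=0$. Therefore
$$z(t)=A(t)h(t),\qquad\text{where }h(t):=\frac{t_0^\kappa}{Q_0(t)}\,Q(t)-t^\kappa .$$
Now $h_0=0$ and $h_j=t_j^\kappa(\exp\psi_j-1)$ for $j\geq1$. Hence $(z_1,\dots,z_d)$ is obtained from $(\exp\psi_j-1)_{j=1}^d$ by applying an invertible matrix which depends smoothly on $t$. Both assertions follow.
\end{proof}

\begin{remark}
For two goods, $A(t)Q(t)=0$ gives
$$\frac{Q_1(t)}{Q_0(t)}=\frac{\sum_ie_{i0}\sigma_{i1}\prod_{h\neq i}(\sigma_h\cdot t)}{\sum_ie_{i1}\sigma_{i0}\prod_{h\neq i}(\sigma_h\cdot t)}.$$
Expanding the products yields the symmetric polynomials of \cite{lm}, and \eqref{psi} becomes the market clearing equation of \cite[Proposition 2.2]{lm26}.
\end{remark}

Theorem \ref{main1} rests on two lemmas. The first bounds the number of solutions of systems such as \eqref{psi}, by replacing the equations one at a time with polynomial ones.

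\begin{lemma}\label{rolle}
Let $\psi_1,\dots,\psi_d$ be smooth functions on $\Delta=\{x\in\R^d: x\gg0,\ \sum_jx_j<1\}$. Suppose that each $\nabla\psi_j$ is the product of a positive function and a polynomial vector field $V_j$ of degree at most $D-1$. Then $\psi_1=\dots=\psi_d=0$ has at most
$$\tfrac12(d+1)\,2^{d(d-1)/2}(dD)^d$$
nondegenerate solutions in $\Delta$.
\end{lemma}

\begin{proof}
Put $g(x):=x_1\cdots x_d(1-\sum_jx_j)$, $D_0:=d+1$, and $D_m:=2^{m-1}dD$ for $m\geq1$. For $0\leq m\leq d$, call \emph{system of level $m$} a system of $d+1$ equations in $(x,s)\in\Delta\times\R$ of the form
$$P_0=\dots=P_m=0,\qquad \psi_1=b_1,\ \dots,\ \psi_{d-m}=b_{d-m}.$$
Here $P_0=g(x)-s^2-\eta$ for some $\eta>0$, each $P_i$ is a polynomial of degree at most $D_i$, and the $b_j$ are constants. The set $\{P_0=0\}\subset\Delta\times\R$ is compact, since $g$ vanishes on the boundary of $\Delta$.

Suppose that the original system has at least $n\geq1$ nondegenerate solutions. For small $\eta$ each of them gives two nondegenerate solutions of a system of level $0$. We claim that if some system of level $m<d$ has at least $2n$ nondegenerate solutions, then so does some system of level $m+1$.

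Write $k=d-m$. By Sard's theorem and persistence, we can slightly change the constant terms of the equations, keeping at least $2n$ solutions, so that two conditions hold. First, the first $d$ equations have independent gradients along their solution set $\Gamma$. Second, $b_k$ is a regular value of $\psi_k|_\Gamma$. Then $\Gamma$ is a finite union of circles, on which $\psi_k-b_k$ has finitely many zeros, all simple.

Define a nowhere vanishing tangent field $\xi$ on $\Gamma$ by
$$\xi\cdot v=\det(\nabla P_0,\dots,\nabla P_m,\nabla\psi_1,\dots,\nabla\psi_{k-1},v),\qquad v\in\R^{d+1}.$$
The derivative of $\psi_k$ along $\xi$ has the sign of the polynomial
$$J:=\det(\nabla P_0,\dots,\nabla P_m,V_1,\dots,V_k),$$
where each $V_j$ is given a zero component in the direction of $s$. Moreover,
$$\deg J\leq d+D_1+\dots+D_m+d(D-1)=D_{m+1}.$$

On each circle, the derivative of $\psi_k$ has opposite signs at consecutive zeros of $\psi_k-b_k$. So $\Gamma$ contains at least $2n$ disjoint open arcs at whose endpoints $J$ has opposite signs. On each of them $J$ takes every value sufficiently close to $0$. Choose such a value $\theta$ which is regular for $J|_\Gamma$, and replace the equation $\psi_k=b_k$ with $P_{m+1}:=J-\theta=0$. This proves the claim.

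A system of level $d$ is polynomial. By B\'ezout's theorem it has at most $D_0D_1\cdots D_d$ nondegenerate solutions. Hence $2n\leq(d+1)2^{d(d-1)/2}(dD)^d$.
\end{proof}

The second lemma multiplies the number of equilibria by adding a date. In its statement, an economy with one good is regarded as having one regular equilibrium.

\begin{lemma}\label{date}
Let $\gamma>2$, $k\geq1$ and $n\geq0$. Suppose that an economy with goods $0,\dots,k-1$, with $c$ types and with exponential discounting has at least $M$ regular equilibria. Then some economy with goods $0,\dots,k$, with $c+n$ types and with exponential discounting has at least $(2n+1)M$.
\end{lemma}

\begin{proof}
Normalize $t_0=1$ and write $\sigma_{ij}=\rho_i^{\,j}$ for the old types. Let $\delta$, $h_0,\dots,h_n$ and $\lambda_1,\dots,\lambda_n$ be positive numbers. Give each old type the weight $\rho_i^k$ on the new good, and $\delta^{-\kappa}h_0/c$ units of it. For $\nu=1,\dots,n$ add a type with weights $(\lambda_\nu/\delta)^j$, $j=0,\dots,k$, which owns $\delta^{-\kappa}h_\nu$ units of the new good and nothing else.

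Substitute $t_k=\delta s$ in \eqref{z} and let $\delta\to0$. All the limits below hold in $C^1$ on compact sets of positive $(t_1,\dots,t_{k-1},s)$. The new type $\nu$ has wealth $\delta h_\nu s^{1+\kappa}$, and the share of it spent on the old goods tends to $t_{k-1}/(t_{k-1}+\lambda_\nu s)$. The wealths and denominators of the old types change by $O(\delta)$. Hence $z_1,\dots,z_{k-1}$ tend to those of the old economy, and
\begin{equation}\label{newmarket}
\frac{z_k}{\delta s}\longrightarrow L-\varphi(s),\qquad
\varphi(s):=h_0s^\kappa+\sum_{\nu=1}^n\frac{h_\nu s^\kappa\,t_{k-1}}{t_{k-1}+\lambda_\nu s}.
\end{equation}
Here $L=\sum_iw_i\rho_i^k/\sum_{j<k}\rho_i^{\,j}t_j>0$, where $w_i$ is the wealth of type $i$ in the old economy. Since $L$ and the first $k-1$ limit equations do not involve $s$, the limit system is triangular. So it suffices to choose the $h_\nu$ and $\lambda_\nu$ in such a way that $\varphi(s)=L$ has at least $2n+1$ simple roots at each of the $M$ old equilibria.

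Take $\lambda_\nu=R^{-2\nu}$ and $h_\nu=K\lambda_\nu^\kappa$ for $\nu\geq1$, and $h_0=R^{-(2n+2)\kappa}$. Then
$$\varphi(s)=\Big(\frac{s}{R^{2n+2}}\Big)^\kappa+K\sum_{\nu=1}^n\chi\Big(\frac s{R^{2\nu}}\Big),\qquad \chi(y):=\frac{y^\kappa\,t_{k-1}}{t_{k-1}+y}.$$
Fix $K$ so that $K\chi(1)>L$ at all $M$ equilibria. Then $\varphi>L$ at $s=R^2,R^4,\dots,R^{2n}$, and also for all sufficiently large $s$. Since $0<\kappa<1$, the function $\chi$ tends to $0$ both at $0$ and at infinity. So, for large $R$, we have $\varphi<L$ at $s=R,R^3,\dots,R^{2n+1}$. This gives $2n+1$ changes of sign.

Finally, multiply $h_0,\dots,h_n$ by a common factor close to $1$. The changes of sign remain, and by Sard's theorem the factor can be chosen so that all roots are simple at all $M$ equilibria.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Normalize $\sum_jt_j=1$ and use $(t_1,\dots,t_d)\in\Delta$ as coordinates. For the functions \eqref{psi}, the field $t_0t_jQ_0Q_j\nabla\psi_j$ is polynomial of degree at most $2c-1$, whatever the value of $\kappa$. Proposition \ref{poly} and Lemma \ref{rolle}, with $D=2c$, give
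$$N(c,\ell,\gamma)\leq\tfrac12(d+1)\,2^{d(d+1)/2}d^{\,d}c^{\,d},$$
which implies \eqref{upper}.

Now let $\gamma>2$. Start with one good and one type, and apply Lemma \ref{date} with $n=n_1,\dots,n_d$ in turn. This produces at least $\prod_j(2n_j+1)$ regular equilibria. If the $n_j$ are as equal as possible, then $2n_j+1\geq\lfloor(c-1)/d\rfloor+1\geq c/d$, and \eqref{lower} follows.
\end{proof}

\begin{remark}
The discount factors in these examples can be taken smaller than $1$. Indeed, \eqref{z} is unchanged when $\sigma_{ij}$, $t_j$ and $e_{ij}$ are multiplied by $\lambda^j$, $\lambda^{-j}$ and $\lambda^{j(1+\kappa)}$ respectively, and this multiplies every discount factor by $\lambda^\gamma$.
\end{remark}

\section{The case of integer risk aversion}\label{three}

When $\gamma$ is an integer, the equilibrium conditions are algebraic and we can count their complex solutions. Applying B\'ezout's theorem after eliminating $\mu$ would lose a factor $d!$ in the leading term. We therefore keep the bilinear equations $B(t)\mu=0$.

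We use the following standard fact (see \cite[Chapter 5]{eh}). Let $\mathcal V$ be a vector bundle of rank $n$ on a smooth complex projective variety of dimension $n$, and suppose that it is generated by its global sections. Then a general section has only nondegenerate zeros, and their number is the top Chern number of $\mathcal V$. By persistence, this number bounds the number of nondegenerate zeros of any section.

\begin{lemma}\label{chern}
Inequality \eqref{upperint} holds for every integer $\gamma\geq2$.
\end{lemma}

\begin{proof}
Let $(t,\mu)$ be homogeneous coordinates on $\PP^d\times\PP^{c-1}$, over $\C$. Let $\mathcal Q$ be the bundle of rank $d$ whose fibre at $(t,\mu)$ is $\C^{d+1}/\C t$. The bundle
$$\mathcal V:=\OO(1,1)^{\oplus(c-1)}\oplus\big(\mathcal Q\otimes\OO(0,\gamma-1)\big)$$
has rank $d+c-1$ and is generated by its global sections. With the notation \eqref{B}, consider the section with components
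$$\big(B(t)\mu\big)_1,\ \dots,\ \big(B(t)\mu\big)_{c-1},\qquad \big(q_0(\mu)^{\gamma-1},\dots,q_d(\mu)^{\gamma-1}\big)\bmod t .$$

We check that a regular equilibrium $t^*$ gives a nondegenerate zero $(t^*,m(t^*))$. Work in the chart $t_0=\mu_c=1$. The first $c-1$ equations are affine in $\mu_1,\dots,\mu_{c-1}$, with determinant $m_c(t)\neq0$ near $t^*$. They define the graph $\mu=m(t)/m_c(t)$. The remaining equations are $q_j^{\gamma-1}-t_jq_0^{\gamma-1}=0$, for $j=1,\dots,d$. On the graph their left-hand sides equal
$$t_j\,q_0^{\gamma-1}\big(\exp((\gamma-1)\psi_j(t))-1\big).$$
By Proposition \ref{poly}, these functions have a nondegenerate zero at $t^*$, as required.

It remains to compute the top Chern number. Let $x$ and $y$ be the hyperplane classes of $\PP^d$ and $\PP^{c-1}$. The total Chern class of $\mathcal Q$ is $(1-x)^{-1}=1+x+\dots+x^d$. So the top Chern class of $\mathcal V$ is
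$$(x+y)^{c-1}\sum_{k=0}^dx^{d-k}\big((\gamma-1)y\big)^k .$$
The coefficient of $x^dy^{c-1}$ in this expression is $\sum_{k=0}^d\binom{c-1}{k}(\gamma-1)^k$.
\end{proof}

For $\ell=2$ the bound is $1+(c-1)(\gamma-1)$, the degree of the polynomial of \cite{lm}. For $c=\ell=2$ and $\gamma=3$ it counts the roots of their cubic.

\subsection{An example which is asymptotically optimal for \texorpdfstring{$\gamma=3$}{gamma=3}}

In Lemma \ref{date} each type creates equilibria in one market only. We now let the same types do so in all markets. The construction works for every real $\gamma>2$.

Normalize $t_0=1$. Consider $n$ \emph{buyers}, where buyer $i$ owns $f_i>0$ units of good $0$ and nothing else, and has weights $\sigma_{ij}=\rho_i^{\,j}$. For $0\leq k\leq d$, let $S_k$ be the following system in $(t_1,\dots,t_k)\gg0$:
\begin{equation}\label{Sk}
\sum_{i=1}^n\frac{f_i\,\rho_i^{\,j}t_j}{1+\rho_it_1+\dots+\rho_i^kt_k}-t_j^\kappa=0,\qquad j=1,\dots,k.
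\end{equation}
The system $S_0$ is empty and has one nondegenerate solution. The term $t_j^\kappa$ will be the value of the supply of good $j$.

\begin{lemma}\label{buyers}
Let $0<\kappa<1$. For every $n\geq0$ there are positive numbers $f_i,\rho_i$, $i=1,\dots,n$, such that, for all $k=0,\dots,d$ simultaneously, $S_k$ has at least $2^k\binom nk$ nondegenerate solutions.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Suppose that $n$ buyers have been chosen, and fix $2^k\binom nk$ nondegenerate solutions of each $S_k$. We call them the old solutions. Choose $K>2$ such that $K-1$ exceeds every coordinate of every old solution. Add a buyer with
$$f=K\delta^\kappa,\qquad\rho=1/\delta,$$
where $\delta>0$ is small. Fix $k\geq1$. We find two families of nondegenerate solutions of the new system $S_k$.

Expenditure shares, and their derivatives with respect to the variables $\log t_j$, are bounded by $1$ in absolute value. Since $f\to0$, the terms of the new buyer tend to $0$ in $C^1$ on compact sets as $\delta\to0$. So the $2^k\binom nk$ old solutions of $S_k$ persist. This is the first family.

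For the second, substitute $t_k=\delta s$ and divide the $k$-th equation by $\delta^\kappa$. The denominator of the new buyer becomes $\delta^{-(k-1)}(t_{k-1}+s+O(\delta))$. The old buyers contribute $O(\delta^{1-\kappa})$ to the rescaled $k$-th equation. Hence, in $C^1$ on compact sets of positive $(t_1,\dots,t_{k-1},s)$, the first $k-1$ equations tend to the old system $S_{k-1}$, and the last one tends to
\begin{equation}\label{twoRoots}
\frac{Ks}{t_{k-1}+s}-s^\kappa=\frac{s^\kappa}{t_{k-1}+s}\big(Ks^{1-\kappa}-s-t_{k-1}\big)=0 .
\end{equation}
Fix an old solution of $S_{k-1}$. The factor in parentheses is strictly concave in $s$, and negative near $0$ and near infinity. It is positive at $s=1$ by the choice of $K$. So it has exactly two roots, both simple. The limit system is triangular, and we obtain $2\cdot2^{k-1}\binom n{k-1}$ nondegenerate solutions, which persist for small $\delta$.

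In the second family $t_k=O(\delta)$, while in the first $t_k$ stays away from $0$. The two families are therefore disjoint, and together they have
$$2^k\binom nk+2^k\binom n{k-1}=2^k\binom{n+1}k$$
members. One sufficiently small $\delta$ serves for all $k\leq d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Inequality \eqref{upperint} is Lemma \ref{chern}. To prove \eqref{lowerbin}, take $n=c-d$ buyers as in Lemma \ref{buyers}, and add one \emph{seller} for each good $j=1,\dots,d$. Seller $j$ owns $R$ units of good $j$ and nothing else. Its weights $\sigma$ are $1$ on good $0$, $R$ on good $j$, and $0$ on the other goods. Among $z_1,\dots,z_d$ it contributes only to $z_j$, and its contribution is
$$Rt_j^{1+\kappa}\Big(\frac{Rt_j}{1+Rt_j}-1\Big)=-\frac{t_j^{1+\kappa}}{R^{-1}+t_j}.$$
As $R\to\infty$ this tends to $-t_j^\kappa$ in $C^1$ on compact sets. So the equilibrium equations tend to $S_d$, and for large $R$ there are at least $2^d\binom{c-d}d$ regular equilibria. This is \eqref{lowerbin}.

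For $\gamma=3$ and fixed $d$, the right-hand sides of \eqref{upperint} and \eqref{lowerbin} are both polynomials in $c$ with leading term $(2c)^d/d!$. This gives \eqref{asymp}.

Finally, let $\gamma=3$ and $\ell\geq c$. The right-hand side of \eqref{upperint} is then $(1+2)^{c-1}$. Theorem \ref{main1} attains this value if $c-1$ of the $n_j$ equal $1$ and the others equal $0$.
\end{proof}

\begin{remark}
Discarding unstable equilibria does not lower the order of growth. The left-hand sides of \eqref{Sk} are the derivatives, with respect to $\log t_j$, of
$$\sum_if_i\log(1+\rho_it_1+\dots+\rho_i^kt_k)-\frac1\kappa\sum_{j=1}^kt_j^\kappa .$$
Let $H$ be the Hessian of this function in the variables $\log t_j$. In the second family of Lemma \ref{buyers}, take an old solution with negative definite Hessian and the larger root of \eqref{twoRoots}. The upper left block of $H$ tends to the old Hessian, $H_{jk}=H_{kj}=O(\delta^\kappa)$, and $\delta^{-\kappa}H_{kk}$ has a negative limit. So $H$ is negative definite for small $\delta$. Negative definiteness also persists in the first family. By induction it holds at $\binom nd$ or more solutions of $S_d$.

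At these solutions the linearized t\^atonnement, with good $0$ as num\'eraire, is a positive diagonal matrix times $H$. Its eigenvalues have negative real parts, and this survives small perturbations. Hence, for $\gamma>2$ and $c\geq2\ell-2$, there are economies with at least $\binom{c-\ell+1}{\ell-1}$ locally stable equilibria.
\end{remark}

\section{The case of two goods and different risk aversions}\label{two}

We now let $\ell=2$ and give each type its own parameters $\gamma_i,a_i,b_i$ in \eqref{uH}. The reduction to $b_i=0$ works as in Section \ref{hara}. However, the denominators of the demand functions involve different powers of the price, so Proposition \ref{poly} does not apply. In its place we let the price make one full turn around the origin of the complex plane. Every wealth returns to its initial value, while every expenditure share moves into the same half-plane.

\begin{theorem}\label{main3}
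Let $\gamma_1,\dots,\gamma_c$ be real numbers greater than $2$. Every two-good HARA economy with these parameters has at most $2c-1$ equilibria, regular or not. For suitable weights and endowments it has exactly $2c-1$, all regular.
\end{theorem}

\begin{proof}
Write $p_0=1$ and $p_1=\exp\zeta$. Put $\theta_i:=1-1/\gamma_i\in(\frac12,1)$ and $\rho_i:=(\beta_{i0}/\beta_{i1})^{1/\gamma_i}$. The value of the excess demand for good $1$ is
$$F(\zeta)=\sum_{i=1}^c\Big[(e_{i0}+e_{i1}\exp\zeta)\,s_i(\zeta)-e_{i1}\exp\zeta\Big],\qquad s_i(\zeta):=\frac1{1+\rho_i\exp(-\theta_i\zeta)} .$$
This function is meromorphic on $\C$ and real on $\R$. The poles of $s_i$ are simple, and there is one at each height which is an odd multiple of $\pi/\theta_i$. Since $\pi/\theta_i<2\pi<3\pi/\theta_i$, the function $F$ has at most $2c$ poles in the strip $|\im\zeta|\leq2\pi$. They are simple, and none lies on the boundary.

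On the line $\im\zeta=2\pi$, the number $\exp\zeta$ is real and positive. The denominator of $s_i$ has positive imaginary part there, because $\sin(2\pi\theta_i)<0$. Therefore
\begin{equation}\label{half}
\im F(x+2\pi\ii)<0\qquad\text{for all }x\in\R .
\end{equation}
Let $\theta=\min_i\theta_i$. There are constants $C_-,C_+>0$ such that, uniformly in the strip,
$$F(\zeta)\sim C_-\exp(\theta\zeta)\ \text{ as }\re\zeta\to-\infty,\qquad F(\zeta)\sim-C_+\exp((1-\theta)\zeta)\ \text{ as }\re\zeta\to+\infty .$$

For large $X$, follow a continuous argument of $F$ along the polygonal path through $X$, $X+2\pi\ii$, $-X+2\pi\ii$ and $-X$, starting from the value $\pi$. At $X+2\pi\ii$ it equals $\pi+2\pi(1-\theta)+o(1)$, which lies in $(\pi,2\pi)$. By \eqref{half} it stays in this interval along the upper side. Since $2\pi\theta\in(\pi,2\pi)$, it equals $2\pi\theta+o(1)$ at $-X+2\pi\ii$, and hence $0$ at $-X$.

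The argument thus changes by $-\pi$ along the upper half of the boundary of the rectangle $|\re\zeta|\leq X$, $|\im\zeta|\leq2\pi$. By conjugation it changes by $-\pi$ along the lower half as well. By the argument principle, the number of zeros in the rectangle is the number of poles minus one. So $F$ has at most $2c-1$ real zeros, counted with multiplicity.

To attain the bound, start with type $1$ alone, with positive endowments. Then $F$ changes sign, and $F(x)\sim-C_+\exp((1-\theta_1)x)$ as $x\to+\infty$. Add the other types one at a time. If $F$ is the current excess demand and $T$ is large, give the next type $i$ the data
$$e_{i0}=4|F(T)|,\qquad e_{i1}=0,\qquad\rho_i=\exp(\theta_iT).$$
Its contribution $e_{i0}s_i(x)$ is bounded in $x$, so the behaviour at $+\infty$ is unchanged. At $x=T$ it equals $2|F(T)|$, so the new sum is positive there. At any fixed $x$ it is $O(\exp((1-\theta_1-\theta_i)T))$, which tends to $0$ as $T\to\infty$. Hence the previous changes of sign persist, and two more appear to their right.

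After $c-1$ steps there are $2c-1$ changes of sign, and they survive when the zero endowments are made slightly positive. By the first part of the proof there are no other real zeros, and all of them are simple.
\end{proof}

\end{document}
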